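# Large-System Analysis of Sparse Bayesian Learning Without Branch Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse Bayesian learning fits one prior variance per coefficient by maximizing a nonconvex evidence. Xiao and Slock recently derived a scalar Gaussian law for its stationary points, assuming Gaussian sensing and a regular family of stationary branches. One of their assumptions, a uniform bound on the fitted variances, is incompatible with that law. We prove the law with no regularity assumption on the estimator, for all i.i.d. sub-Gaussian sensing matrices. The hypotheses concern only a root of three scalar equations: it must minimize an explicit potential of two variables, and its stability index $\Lambda$ must not exceed one. Every near-maximizer of the evidence then obeys the law, with deterministic parameters. For $\Lambda<1$, the gain in the law is the limit of the adaptive response. The threshold is exact: if $\Lambda>1$, no choice of variances follows the root. The hypotheses hold for sufficiently sparse signals of arbitrary amplitude when the model noise variance is a large enough multiple of the true one. In that regime the maximizer is the only sparse stationary point.

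## I. Introduction

Sparse Bayesian learning (SBL) gives each coefficient of a linear model its own Gaussian prior variance and fits these variances by maximizing the marginal likelihood, or evidence [1], [2]. The objective is nonconvex and couples all variances through a log-determinant. This makes the estimator hard to describe when the numbers of measurements and coefficients grow proportionally.

Earlier SBL theory describes local optima and rewrites evidence maximization as least squares with a nonseparable penalty [2]–[4]. The work closest to ours is that of Xiao and Slock [5]. For Gaussian sensing, their main theorem states that a corrected field $p_i+h_n\mu_i$ is asymptotically Gaussian around $h_nx_i$, where $h_n$ measures the response of the residual to the data. They assume that stationary points can be continued under column deletions and insertions, with bounded variances, a uniform Hessian gap and few support changes. Their limits are subsequential, and they leave open which solutions of the limiting equations occur. The form of the law, the balance equations and the error formula used below are theirs.

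Exact asymptotics are well established for convex estimators [6]–[8]. For nonconvex separable penalties, statistical physics predicts similar formulas under a de Almeida–Thouless stability condition [9]. Vilucchio et al. [10] prove this for Gaussian designs by matching Gordon's lower bound with approximate message passing. They obtain the optimal value and the norm and overlap of the minimizer, assuming a norm constraint or a quadratically growing penalty. Other recent work treats local minima by the Kac–Rice formula [11] and message passing with discontinuous denoisers [12]. None of these results covers the SBL evidence.

Three difficulties arise. The log-determinant must be controlled at variances that depend on the matrix and are unbounded. The field involves the residual correlations $p_i$, which the optimal value does not determine. Finally, $h_n$ is a second derivative of the optimal value. We first replace the log-determinant, uniformly, by a separable expression. We then apply Gordon's inequality after a Bolthausen-type iteration [13], which shows that all near-maximizers form one cluster. Comparison inequalities were applied after message passing by Celentano [14]. Our converse uses exponential moments in the comparison, as in Stojnic [15]. The passage to non-Gaussian matrices combines Lindeberg's method [16] with the separation of large coordinates used by Oymak and Tropp [17].

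We make three contributions. First, we prove the scalar law for every near-maximizer of the evidence, for sub-Gaussian sensing and unbounded signals, under scalar conditions only. Second, we show that $\Lambda=1$ is the exact realizability threshold among roots that are strict local minima of the potential. Third, we verify the conditions in a sparse regime, where the law also covers every sparse stationary point.

*Notation:* The columns of $A$ are $a_i$, and $A_S$ collects those indexed by $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbol $\circ$ is the Hadamard product and $W_2$ is the quadratic Wasserstein distance. Scalar functions act on vectors entrywise. The constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

## II. Problem Formulation and Scalar Roots

### A. Sub-Gaussian Linear Model

We observe
$$y=Ax+v,\qquad A\in\mathbb R^{m\times n},\qquad v\sim\mathcal N(0,\sigma^2I),\quad \sigma>0. \tag{1}$$

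**Assumption 1.** The ratio $m/n$ tends to $\delta\in(0,\infty)$. The entries of $\sqrt m A$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one, independently of $v$. The signal is deterministic, and its empirical law converges in $W_2$ to $P_X$.

This assumption is in force throughout. It contains the model of [5].

### B. Evidence Objective and Adaptive Response

Fix a model noise variance $\tau>0$. Maximizing the evidence means minimizing
$$L(\gamma)=-\log\det Q+y^{\mathsf T}Qy,\qquad Q=(\tau I+A\operatorname{diag}(\gamma)A^{\mathsf T})^{-1}, \tag{2}$$
over $\gamma\ge0$. Put
$$r=Qy,\quad p=A^{\mathsf T}r,\quad d_i=a_i^{\mathsf T}Qa_i,\quad \eta_n=\tfrac1m\operatorname{tr}Q,\quad V_n=\tfrac1m\|r\|^2.$$
The posterior mean has entries $\mu_i=\gamma_ip_i$. The Karush–Kuhn–Tucker (KKT) conditions are
$$p_i^2\le d_i,\quad\text{with equality if }\gamma_i>0. \tag{3}$$

Let $f(y)=\inf_\gamma L(\gamma)$. The function $\|y\|^2/\tau-f(y)$ is convex, so $f$ is twice differentiable almost everywhere by Alexandrov's theorem. At such points every minimizer has $r=\nabla f/2$. We define the adaptive response by
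$$J=\tfrac12\nabla^2f,\qquad h_n=\tfrac1m\operatorname{tr}J.$$
This agrees with the definition in [5] wherever the minimizer depends smoothly on $y$.

### C. Bounded Variances Exclude the Scalar Law

The conclusion of [5, Thm. 1] is that, with $U_i=p_i+h_n\mu_i$ and $G\sim\mathcal N(0,1)$,
$$\frac1n\sum_i\Big\{\Psi(x_i,U_i)-\mathbb E_G\Psi\big(x_i,h_nx_i+\sqrt{V_n}\,G\big)\Big\}\xrightarrow{\mathrm P}0 \tag{4}$$
for every bounded Lipschitz $\Psi$. Assumption 2 of [5] requires $\gamma_i\le\gamma_{\max}$ and implies $h_n=O_{\mathrm P}(1)$.

**Proposition 1.** If a sequence of KKT points has $\max_i\gamma_i\le\gamma_{\max}<\infty$ and $h_n=O_{\mathrm P}(1)$, then (4) fails.

*Proof:* By (3), $|U_i|\le(1+|h_n|\gamma_{\max})\|A\|/\sqrt\tau$. Hence there is a constant $M$ such that $\max_i|U_i|\le M$ with probability at least $1/2$ for large $n$. Also $V_n\ge\|y\|^2/[m(\tau+\gamma_{\max}\|A\|^2)^2]\ge c$ w.h.p. Take $\Psi(x,u)=\min\{1,(|u|-M)_+\}$. On these events its empirical average is zero, while each Gaussian expectation is at least $\Pr(\sqrt c\,|G|>M+1)>0$. ∎

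Thus no branch satisfies both the hypotheses and the conclusion of [5, Thm. 1]. A proof of the law must allow unbounded variances.

### D. Scalar Roots and Their Potential

For $\eta>0$ define, with $0/0=0$,
$$\phi_\eta(z)=\min_{\gamma\ge0}\{z^2/\gamma+\log(1+\eta\gamma)\},$$
and let $\Gamma_\eta(z)$ be the minimizer. This is the SBL penalty for an orthogonal dictionary [3], [4], with a free scale $\eta$. If $\sqrt\eta|z|=2\sinh\theta$, then
$$\eta\Gamma_\eta(z)=e^{2\theta}-1,\qquad\phi_\eta(z)=2\theta+1-e^{-2\theta},\qquad\phi_\eta'(|z|)=2\sqrt\eta\,e^{-\theta}.$$
So $\phi_\eta$ is even, concave and increasing on $[0,\infty)$, subadditive, and $2\sqrt\eta$-Lipschitz. Moreover, $\phi_\eta(z)+\eta z^2/2$ is convex and $0\le\eta\,\partial_\eta\phi_\eta\le1$.

For $h>\eta/2$, the denoiser
$$\pi(u)=\arg\min_z\{h(z-u)^2+\phi_\eta(z)\}$$
is Lipschitz and vanishes for $h|u|\le\sqrt\eta$. Elsewhere its derivative is $h(2+\eta\Gamma)/(2h-\eta+\eta h\Gamma)$, where $\Gamma=\Gamma_\eta(\pi(u))$.

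Let $X\sim P_X$ and $G\sim\mathcal N(0,1)$ be independent. For $s>0$ put
$$\widehat X=\pi(X+sG),\qquad P=h(X+sG-\widehat X),\qquad\Gamma=\Gamma_\eta(\widehat X),\qquad V=h^2s^2.$$
Then $P+h\widehat X=hX+\sqrt V G$, and $P^2=\eta/(1+\eta\Gamma)$ on $\{\Gamma>0\}$.

**Definition 1.** A *root* is a positive triple $(\eta,h,s)$ with $h>\eta/2$ such that
$$1=\tau\eta+\frac1\delta\mathbb E\frac{\eta\Gamma}{1+\eta\Gamma},\qquad1=\tau h+\frac1\delta\mathbb E\,\pi'(X+sG),\qquad s^2=\sigma^2+\frac1\delta\mathbb E(\widehat X-X)^2. \tag{5}$$
Its *stability index* is $\Lambda=\delta^{-1}\mathbb E\,\pi'(X+sG)^2$.

By Stein's lemma, (5) implies the remaining balance of [5],
$$\sigma^2h=\tau V+\delta^{-1}\mathbb E(\widehat X-X)P. \tag{6}$$

For arbitrary positive $\eta,s,h$ define
$$\begin{aligned}F(\eta,s,h)={}&\tau\eta-\log\eta-1+h(s^2+\sigma^2)-\tau h^2s^2\\&+\frac1\delta\mathbb E\min_z\{h(z-X)^2-2hsG(z-X)+\phi_\eta(z)\}.\end{aligned}$$
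The *potential* is $\Phi(\eta,s)=\sup_{h>0}F(\eta,s,h)$, a lower semicontinuous function on $(0,\infty)^2$. The function $F$ is strictly concave in $h$, and $\partial_hF=0$ at a root. Hence at a root
$$\Phi(\eta,s)=F(\eta,s,h)=\tau\eta-\log\eta-1+\tau V+\delta^{-1}\mathbb E\phi_\eta(\widehat X). \tag{7}$$

**Definition 2.** A sequence of random vectors $\gamma\ge0$ *follows* a root if the following hold in probability:

- $\eta_n\to\eta$ and $V_n\to V$.
- The empirical law of $(x_i,p_i,\mu_i)$ converges in $W_2$ to that of $(X,P,\widehat X)$.
- The empirical law of $(x_i,p_i,\mu_i,\gamma_i)$ converges weakly to that of $(X,P,\widehat X,\Gamma)$.

## III. Scalar Law for Evidence Maximizers

### A. Global Maximizers

**Theorem 1 (Scalar Gaussian law).** Let $(\eta,h,s)$ be a root with $\Lambda\le1$, and suppose $(\eta,s)$ is the unique minimizer of $\Phi$.

1. $m^{-1}\min L\to\Phi(\eta,s)$ in probability.
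2. Every sequence with $L(\gamma)\le\min L+o_{\mathrm P}(n)$ follows the root. The posterior means of any two such sequences differ by $o_{\mathrm P}(\sqrt n)$ in norm.
3. If $\Lambda<1$, then $\mathbb E|h_n-h|\to0$, and (4) holds for every global minimizer of $L$.

*Proof:* See Appendix D.

Part 2 applies to approximate solutions, which need not be stationary. It gives the balances of [5] with deterministic limits along the whole sequence. It also gives
$$n^{-1}\|\mu-x\|^2\xrightarrow{\mathrm P}\delta(V/h^2-\sigma^2)$$
without a differentiability assumption.

### B. Realizability Threshold

**Theorem 2 (Realizability).** Let $(\eta,h,s)$ be a root.

1. If $\Lambda\le1$ and $\Phi$ has a strict local minimum at $(\eta,s)$, then some sequence of local minimizers of $L$ follows the root.
2. If $\Lambda>1$, then no sequence of vectors $\gamma\ge0$ follows the root.

*Proof:* See Appendix D.

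A root at a strict local minimum of the potential is therefore realized by SBL if and only if $\Lambda\le1$.

## IV. Sparse Regime and Uniqueness of Stationary Points

**Theorem 3.** There are $c_0,\kappa>0$, depending only on $\delta$ and the law of the entries, with the following property. If
$$\sigma^2+\mathbb E\min(\tau,X^2)\le c_0\tau, \tag{8}$$
then the hypotheses of Theorem 1 hold with $\Lambda<1$. Moreover, w.h.p. $L$ has a unique global minimizer, and it is the only KKT point with at most $\kappa m$ nonzero coordinates. If $\sigma^2+\mathbb EX^2\le c_0\tau$, it is w.h.p. the only KKT point.

*Proof:* See Appendix E.

Condition (8) holds whenever $\Pr(X\ne0)\le c_0/2$ and $\tau\ge2\sigma^2/c_0$, whatever the signal amplitudes. In this regime, any algorithm that returns a sparse KKT point has found the global maximizer of the evidence and obeys (4). Uniqueness of sparse stationary points is known for certain other nonconvex penalties; see, for example, [18].

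## V. Conclusion

The scalar Gaussian law of SBL holds for sub-Gaussian sensing under conditions on three scalar equations and a potential, and the stability condition cannot be weakened. We have not treated solutions with $h\le\eta/2$, for which the denoiser is not Lipschitz, or a learned noise variance. The law of the global maximizer when the potential is minimized at an unstable root also remains open.

## Appendix A. Separable Reduction of the Evidence

By rescaling we take $\tau=1$ in all appendices, and we put $\alpha(\eta)=\eta-\log\eta-1$. For a small constant $\kappa_0$, w.h.p. $\|A\|\le C$, $\|v\|^2\le Cm$ and
$$\tfrac{19}{20}I\preceq A_S^{\mathsf T}A_S\preceq\tfrac{21}{20}I\quad\text{for all }|S|\le\kappa_0m; \tag{9}$$
see [19]. We use these bounds freely.

### A. Uniform Spectral Law

For a law $\nu$ on $\mathbb R$, let $\mathrm{MP}(\nu)$ be the law whose Stieltjes transform at $\zeta$, $\operatorname{Im}\zeta>0$, is the unique solution $g$ in the upper half-plane of
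$$\zeta=-\frac1g+\frac1\delta\int\frac{t}{1+tg}\,d\nu(t). \tag{10}$$
If $T$ is a deterministic real diagonal matrix whose empirical law $\nu_T$ tends to $\nu$, the spectral law of $ATA^{\mathsf T}$ tends to $\mathrm{MP}(\nu)$ [20].

**Lemma 1.** For each $K$, the Lévy distance between the spectral law of $ATA^{\mathsf T}$ and $\mathrm{MP}(\nu_T)$ is $o_{\mathrm P}(1)$ uniformly over diagonal $T$ with $\|T\|\le K$. The convergence in [20] therefore holds in probability even if $T$ depends on $A$, provided $\nu_T\to\nu$ in probability.

*Proof:* Fix $\zeta$ and $T=\operatorname{diag}(t_i)$. Let $R=(ATA^{\mathsf T}-\zeta I)^{-1}$, and let $R_i$ omit column $i$. With $q_k=a_i^{\mathsf T}R_i^ka_i$,
$$\operatorname{tr}R-\operatorname{tr}R_i=-\frac{t_iq_2}{1+t_iq_1},$$
and this has modulus at most $1/\operatorname{Im}\zeta$. Given the other columns, $q_k$ has mean $\bar q_k=m^{-1}\operatorname{tr}R_i^k$ and variance $O(1/m)$. Since $\operatorname{Im}\bar q_1\ge|\bar q_1|^2\operatorname{Im}\zeta$, we have $|1+t_i\bar q_1|\ge\min\{1/2,\operatorname{Im}\zeta/(4K)\}$.

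Revealing the columns in turn thus writes $\operatorname{tr}R-\mathbb E\operatorname{tr}R$ as a martingale with bounded increments of conditional variance $O(1/m)$. For each fixed real $\lambda$, the Laplace transforms of its real and imaginary parts at $\lambda$ are bounded in $n$. So a deviation of size $\varepsilon m$ has probability $O(e^{-\lambda\varepsilon m})$ for every $\lambda>0$.

This permits a union bound over a net of $e^{O(n)}$ matrices $T$, and $\|A\|\le C$ extends the bound to all $T$. The expectations converge uniformly by [20] and a subsequence argument. For the last claim, truncating $k$ entries of $T$ changes the spectral distribution function by at most $k/m$. ∎

### B. The Log-Determinant

Let $\ell(\gamma)=-\log\det Q$ and
$$D(\gamma)=\min_{\eta>0}\Big\{m\alpha(\eta)+\sum_i\log(1+\eta\gamma_i)\Big\}.$$
The minimizer $\eta(\gamma)\in(0,1]$ solves $1=\eta+m^{-1}\sum_i\eta\gamma_i/(1+\eta\gamma_i)$. Let
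$$\mathcal G_M=\Big\{\gamma\ge0:\sum_i\log(1+\gamma_i)\le Mn\Big\}.$$
On this set $m\alpha(\eta(\gamma))\le Mn$, so $\eta(\gamma)$ is bounded away from zero.

**Lemma 2.** Uniformly on $\mathcal G_M$, we have $\ell(\gamma)=D(\gamma)+o_{\mathrm P}(n)$ and $\eta_n=\eta(\gamma)+o_{\mathrm P}(1)$. For each $C$ there is $M$ such that w.h.p. $\{\ell\le Cm\}\subset\mathcal G_M$.

*Proof:* First let $\max_i\gamma_i\le K$. By (10), the Stieltjes transform of $\mathrm{MP}(\nu_\gamma)$ at $-t$ is the minimizer of
$$t\eta-\log\eta-1+\delta^{-1}\int\log(1+\eta\gamma)\,d\nu_\gamma.$$
The minimum value therefore has the same $t$-derivative as $\int\log(t+\lambda)\,d\mathrm{MP}(\nu_\gamma)(\lambda)$. Their difference vanishes as $t\to\infty$, so they are equal. Lemma 1 at $t=1$ now gives both estimates.

In general, let $S=\{i:\gamma_i>K\}$ and $\gamma^K=\min(\gamma,K)$, where $K\ge e$. Passing to $\gamma^K$ changes $\eta_n$ and $\eta(\gamma)$ by at most $|S|/m\le Mn/(m\log K)$. This proves the second estimate.

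If $|S|\le\kappa_0m$, the eigenvalues of $A_S^{\mathsf T}Q(\gamma^K)A_S$ lie in $[c/K,2]$ by (9). The determinant lemma gives
$$\ell(\gamma)-\ell(\gamma^K)=\sum_{i\in S}\log\gamma_i+O(|S|\log K).$$
The same holds for $D$, as one sees by inserting each of $\eta(\gamma)$ and $\eta(\gamma^K)$ in the other minimization.

Now $\sum_{j\ge1}\#\{i:\gamma_i>e^j\}\le Mn$, and the harmonic series diverges. So for each $\varepsilon>0$, some $K=e^j$ with $j\le j_0(\varepsilon,M)$ has $|S|\log K\le\varepsilon n$. This proves the first estimate.

Finally, let $S$ index the $\lfloor\kappa_0m\rfloor$ largest variances. By (9),
$$\ell(\gamma)\ge\sum_{i\in S}\log(1+\gamma_i/2)\ge c\sum_{i=1}^n\log(1+\gamma_i).\qquad∎$$

### C. The Reduced Problem

Define
$$\mathcal L(\gamma,z)=\ell(\gamma)+\|y-Az\|^2+\sum_iz_i^2/\gamma_i,$$
$$\mathcal H(\eta',z)=m\alpha(\eta')+\|y-Az\|^2+\sum_i\phi_{\eta'}(z_i).$$
The minimum of $\mathcal L(\gamma,\cdot)$ is $L(\gamma)$. It is attained at $z=\mu$, where $y-A\mu=r$. Put
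$$s(z)^2=\sigma^2+\|z-x\|^2/m,\qquad p(z)=A^{\mathsf T}(y-Az).$$

By Lemma 2, uniformly on $\mathcal G_M$,
$$\mathcal L(\gamma,z)=\mathcal H(\eta(\gamma),z)+\sum_i\Delta_{\eta(\gamma)}(z_i,\gamma_i)+o_{\mathrm P}(n), \tag{11}$$
where $\Delta_\eta(z,\gamma)=z^2/\gamma+\log(1+\eta\gamma)-\phi_\eta(z)\ge0$. Also, uniformly for $\eta'$ in a compact set and $\|z\|\le C\sqrt n$,
$$\mathcal L(\Gamma_{\eta'}(z),z)\le\mathcal H(\eta',z)+o_{\mathrm P}(n). \tag{12}$$

**Lemma 3.** For each $C$, w.h.p. all pairs with $\mathcal L(\gamma,z)\le Cm$ have $(\eta(\gamma),s(z))$ in a fixed compact subset of $(0,\infty)^2$.

*Proof:* Lemma 2 gives $\gamma\in\mathcal G_M$, which controls $\eta(\gamma)$ and yields $\sum_i\phi_1(z_i)\le Cm+Mn$. Hence, for a large constant $K$, at most $\kappa_0m$ entries of $z$ exceed $K$ in modulus. The other entries have norm at most $K\sqrt n$. Since $\|Az\|=O(\sqrt n)$, (9) bounds the norm of the large entries by $O(\sqrt n)$. ∎

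Fix a root and write $\Phi_*=\Phi(\eta,s)$. Given a compact neighborhood $\mathcal O$ of $(\eta,s)$, call $(\eta',z)$ *admissible* if $(\eta',s(z))\in\mathcal O$. Call it *$\varepsilon$-optimal* if also $\mathcal H(\eta',z)\le m(\Phi_*+\varepsilon)$. Appendices B and C prove the next two statements.

**Proposition 2.** Suppose $\Lambda\le1$ and $(\eta,s)$ is the unique minimizer of $\Phi$ on $\mathcal O$. The minimum of $\mathcal H$ over admissible pairs is $m\Phi_*+o_{\mathrm P}(n)$. For each $\varepsilon'>0$ there is $\varepsilon>0$ such that w.h.p.:

(a) Every $\varepsilon$-optimal pair has $|\eta'-\eta|\le\varepsilon'$.

(b) The vectors $z$ of any two $\varepsilon$-optimal pairs are within $\varepsilon'\sqrt n$ of each other.

(c) For every $\varepsilon$-optimal pair, the empirical law of $(x_i,p_i(z),z_i)$ is within $\varepsilon'$ of the law of $(X,P,\widehat X)$ in $W_2$.

**Proposition 3.** If $\Lambda>1$, there are $\rho,\varepsilon>0$ such that w.h.p. $\mathcal H(\eta,z)\ge m(\Phi_*+\varepsilon)$ whenever $|s(z)-s|\le\rho$.

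## Appendix B. Gaussian Sensing

In this appendix $A$ is Gaussian. Put $B=[A,\ v/(\sigma\sqrt m)]$ and $\omega(z)=(x-z,\ \sigma\sqrt m)$. Then $B$ has i.i.d. $\mathcal N(0,1/m)$ entries, $y-Az=B\omega(z)$, and $\|\omega(z)\|^2=ms(z)^2$.

### A. Sequential Conditioning

Fix $N\ge2$. We choose orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{n+1}$ in turn, each from the information already revealed. At step $k$ we reveal $Be_k$. Let $f_k$ and $\chi_k$ be the direction and length of its component orthogonal to $f_1,\dots,f_{k-1}$. We then reveal $B^{\mathsf T}f_k$. Gaussian conditioning gives
$$B=\sum_{k=1}^Nf_k\big(\chi_ke_k+m^{-1/2}\Pi_k\tilde g_k\big)^{\mathsf T}+m^{-1/2}\widetilde B\,\Pi_N. \tag{13}$$
Here $\Pi_k$ projects orthogonally to $e_1,\dots,e_k$, and $\chi_k=1+O_{\mathrm P}(m^{-1/2})$. The vector $\tilde g_k$ is standard Gaussian and independent of the earlier steps and of $e_k$. Given all revealed information $\mathcal F$, the matrix $\widetilde B$ is standard Gaussian from the range of $\Pi_N$ to the orthogonal complement of the $f_k$.

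Let $\tilde g_0$ and $\tilde g_{N+1}$ be further independent standard Gaussian vectors, with $\tilde g_0$ revealed at the start. Let $g_k$ consist of the first $n$ entries of $\tilde g_k$. For a unit vector $u=(u_0,\dots,u_{N+1})$ put
$$g(u)=\sum_ku_kg_k,\qquad z[u]=\pi(x+sg(u)).$$
For $z\in\mathbb R^n$ and $\omega=\omega(z)$ put
$$u(z)=\|\omega\|^{-1}\big(0,\langle e_1,\omega\rangle,\dots,\langle e_N,\omega\rangle,\|\Pi_N\omega\|\big).$$

Start from $u^0=(1,0,\dots,0)$. At step $k$ set $z^k=z[u^{k-1}]$, obtain $e_k$ from $\omega(z^k)$ by Gram–Schmidt, and set $u^k=u(z^k)$. In the degenerate case any new orthogonal unit vector serves as $e_k$. The vector $u^k$ is supported on $\{1,\dots,k\}$, so the construction uses only revealed information. Note that $\langle u(z),u^k\rangle$ is the cosine of the angle between $\omega(z)$ and $\omega(z^k)$.

By (13), uniformly over $\|z\|\le C\sqrt n$ and for $k\le N$,
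$$\langle f_k,B\omega(z)\rangle=t_k(z)+O_{\mathrm P}(1),\qquad t_k(z):=\sqrt m\,s(z)u_k(z)+m^{-1/2}\langle g_k,x-z\rangle. \tag{14}$$

Let $G,G_c$ be standard normal variables with correlation $c$, independent of $X$, and define
$$s^2\psi(c)=\sigma^2+\delta^{-1}\mathbb E\big[(\pi(X+sG)-X)(\pi(X+sG_c)-X)\big].$$
The Hermite expansion shows that $\psi$ is a power series with nonnegative coefficients. It satisfies $\psi(0)>0$, $\psi(1)=1$ and $\psi'(1)=\Lambda$. Let $c_0=0$ and $c_{k+1}=\psi(c_k)$. If $\Lambda\le1$, convexity gives $c_k\uparrow1$. If $\Lambda>1$, then $c_k\uparrow q_*<1$ and $\psi(c)<c$ on $(q_*,1)$.

The empirical law of $(x_i,g_{0i},\dots,g_{N+1,i})$ converges in $W_2$. By (5) and Stein's lemma, uniformly over unit vectors $u,u'$,
$$\frac{\langle\omega(z[u]),\omega(z[u'])\rangle}{m}=s^2\psi(\langle u,u'\rangle)+o_{\mathrm P}(1),\qquad\frac{\langle g_k,x-z[u]\rangle}{m}=-(1-h)su_k+o_{\mathrm P}(1). \tag{15}$$
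In particular, $\langle u^j,u^k\rangle\to c_j$ in probability for $j<k$.

### B. Lower Bound and Overlaps

We use Gordon's inequality [21] in the following form. Let the matrix $\widetilde B$, the vectors $\bar g,\tilde g$ and the scalar $\xi$ be independent and standard Gaussian. For any bounded family of pairs $(w,R)$, with $w$ a vector and $R$ a real number,
$$\Pr\big(\inf\{\|\widetilde Bw\|+\xi\|w\|+R\}<t\big)\le\Pr\big(\inf\{\|\bar g\|\|w\|+\langle\tilde g,w\rangle+R\}<t\big). \tag{16}$$

**Lemma 4.** The following hold for any value of $\Lambda$.

(a) For compact $\mathcal K\subset(0,\infty)^2$, the infimum of $\mathcal H(\eta',z)$ over $(\eta',s(z))\in\mathcal K$ is at least $m\min_{\mathcal K}\Phi-o_{\mathrm P}(n)$.

(b) For each $\rho'>0$ there are $\rho,\varepsilon>0$ such that w.h.p. every pair with $|\eta'-\eta|+|s(z)-s|\le\rho$ and $\mathcal H(\eta',z)\le m(\Phi_*+\varepsilon)$ satisfies
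$$\max_{k\le N}|\langle u(z),u^k\rangle-c_k|\le\rho'.$$

*Proof:* For $\beta\ge0$ and a unit vector $u$, (13) and Cauchy–Schwarz give
$$\|B\omega\|^2\ge2\beta\sqrt m\sum_{k=1}^Nu_k\langle f_k,B\omega\rangle+2\beta u_{N+1}\|\widetilde B\Pi_N\omega\|-m\beta^2. \tag{17}$$
Take $u=u(z)$ and $\beta=h's'$, where $s'=s(z)$ and $h'>0$ is bounded and may depend on $(\eta',z)$. Given $\mathcal F$, apply (16) to $w=2\beta u_{N+1}\Pi_N\omega$, with $\tilde g=\tilde g_{N+1}$. The term $\xi\|w\|$ is $O_{\mathrm P}(\sqrt n)$. The comparison replaces $m^{-1/2}\|\widetilde B\Pi_N\omega\|$ by $t_{N+1}(z)+O_{\mathrm P}(1)$.

Now use (14) and $ms'^2=m\sigma^2+\|z-x\|^2$. On any bounded $\mathcal F$-measurable set of pairs, a high-probability lower bound for
$$m\big[\alpha(\eta')+h'(s'^2+\sigma^2)-h'^2s'^2\big]+\sum_i\big\{h'(z_i-x_i)^2-2h's'g_i(u)(z_i-x_i)+\phi_{\eta'}(z_i)\big\} \tag{18}$$
is then also one for $\mathcal H$, up to $o_{\mathrm P}(n)$.

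Minimizing each summand shows that (18) is at least $mF(\eta',s',h')-o_{\mathrm P}(n)$. This is uniform in $u$ and over compact parameter sets. For any $\varepsilon>0$, compactness provides finitely many values of $h'$ such that $\max_{h'}F>\min_{\mathcal K}\Phi-\varepsilon$ on $\mathcal K$. This proves (a).

For (b), take $h'=h$. Replacing $(\eta',s')$ by $(\eta,s)$ changes (18) by $O(\rho n)$. Each summand is then strongly convex, so (18) is at least
$$m\Phi_*+(h-\eta/2)\|z-z[u(z)]\|^2-O(\rho n)-o_{\mathrm P}(n).$$
Suppose (18) is at most $m(\Phi_*+2\varepsilon)$. Then (15) gives
$$\langle u(z),u^k\rangle=\psi(\langle u(z),u^{k-1}\rangle)+O(\sqrt{\rho+\varepsilon})+o_{\mathrm P}(1).$$
Since $\langle u(z),u^0\rangle=0$, induction gives the required overlaps for small $\rho,\varepsilon$. The pairs violating them form an $\mathcal F$-measurable set, to which we apply the comparison. ∎

### C. Proof of Proposition 2 for Gaussian Sensing

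Let $\epsilon_N=\sqrt{1-c_{N-1}}$, which tends to zero as $N\to\infty$. Then $\|u^N-u^{N-1}\|=\sqrt2\,\epsilon_N+o_{\mathrm P}(1)$. Since $\Pi_N\omega(z^N)=0$, (14) and (15) give
$$B\omega(z^N)=\sqrt m\,s\sum_k\big(u_k^N-(1-h)u_k^{N-1}\big)f_k+o_{\mathrm P}(\sqrt n).$$
Up to an error of norm $O(\epsilon_N\sqrt n)+o_{\mathrm P}(\sqrt n)$, this is $\sqrt m\,hs\sum_ku_k^{N-1}f_k$. Apply $B^{\mathsf T}$, using (13), and keep the first $n$ entries. Up to an error of the same order,
$$p(z^N)=h\big(x+sg(u^{N-1})-z^N\big),\qquad\|y-Az^N\|=\sqrt{mV}.$$

So the empirical law of $(x_i,p_i(z^N),z_i^N)$ is within $O(\epsilon_N)+o_{\mathrm P}(1)$ of that of $(X,P,\widehat X)$. By (7), $\mathcal H(\eta,z^N)/m=\Phi_*+O(\epsilon_N)+o_{\mathrm P}(1)$. Together with Lemma 4(a), this identifies the minimum.

Lemma 4(a), applied outside a small ball, shows that $\varepsilon$-optimal pairs have $(\eta',s(z))$ close to $(\eta,s)$. Lemma 4(b) with $k=N$ then makes $\|z-z^N\|/\sqrt n$ as small as desired, by taking first $N$ large and then $\varepsilon$ small. Since $p(\cdot)$ is Lipschitz, (a)–(c) follow. ∎

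### D. Proof of Proposition 3 for Gaussian Sensing

*Step 1: the overlaps are determined.* The Gram matrix of $u^1,\dots,u^N$ tends to
$$\Sigma=\Sigma^0+\operatorname{diag}(1-c_k)\succ0,\qquad\Sigma^0_{jk}=c_{\min(j,k)}.$$
The $u^k$ are the rows of its Cholesky factor, so they have deterministic limits. Let $\mathbf c=(c_1,\dots,c_N)^{\mathsf T}$ and $q=\mathbf c^{\mathsf T}\Sigma^{-1}\mathbf c$. Since $\mathbf c$ is the last column of $\Sigma^0\succeq0$,
$$\frac{(N^{-1}\sum_kc_k)^2}{q_*+1/N}\le\frac{(\mathbf 1^{\mathsf T}\mathbf c)^2}{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}\le q\le c_N.$$
Thus $q\to q_*$ as $N\to\infty$. Fix $N$ so that
$$\mathcal I:=\int_q^1(c-\psi(c))\,dc>0,$$
and put $\theta=1-q$ and $\beta=hs$.

The overlaps in Lemma 4(b) force $u(z)$ close to a deterministic unit vector $u^*$ with $u_0^*=0$ and $u^*_{N+1}=\sqrt\theta$. It therefore suffices to prove the gap, for some $\rho>0$, on
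$$\mathcal S=\{z:|s(z)-s|\le\rho,\ \|u(z)-u^*\|\le\rho\}.$$

*Step 2: comparison of exponential moments.* By (14) and (17) with $u=u^*$, the infimum of $\mathcal H(\eta,\cdot)$ on $\mathcal S$ is at least $Y-O(\rho n)-o_{\mathrm P}(n)$, where
$$Y=\inf_{\mathcal S}\Big\{m(\alpha(\eta)+2\beta sq-\beta^2)+2\beta\sum_{k\le N}u^*_k\langle g_k,x-z\rangle+\sum_i\phi_\eta(z_i)+2\beta\sqrt\theta\,\|\widetilde B\Pi_N\omega\|\Big\}.$$
Apply (16) given $\mathcal F$, after adding $2\beta\sqrt\theta\langle\tilde g_{N+1},(I-\Pi_N)\omega\rangle$ on both sides. This is allowed because $(I-\Pi_N)\tilde g_{N+1}$ is independent of $\Pi_N\tilde g_{N+1}$.

On the left side, the two extra Gaussian terms sum to $2\beta s\sqrt{\theta m}\,\xi'$, with $\xi'$ standard normal and independent of $Y$. The error is $O(\rho\sqrt n)$ times the norm of an $(N+1)$-dimensional standard Gaussian vector.

On the right side, up to $O(\rho)(n+\sqrt n\|\bar g\|)$, the infimum is at least
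$$m\big[\alpha(\eta)+2\beta sq-\beta^2-h(s^2-\sigma^2)\big]+2\beta\theta s\sqrt m\|\bar g\|+2\beta\sigma\sqrt{\theta m}\,\tilde g_{N+1,n+1}+\sum_iM(x_i,g_i(u^*)),$$
where $M(x,g)=\min_z\{h(z-x)^2-2\beta g(z-x)+\phi_\eta(z)\}$. Given $\mathcal F$, this expression has mean $m\Phi_*+o_{\mathrm P}(n)$, and its three random terms are independent. Their variances divided by $m$ tend to
$$2\beta^2\theta^2s^2,\qquad4\beta^2\theta\sigma^2,\qquad4\beta^2\int_q^1(s^2\psi(c)-\sigma^2)\,dc.$$
The last follows from Gaussian interpolation and $\partial_gM=-2\beta(\pi(x+sg)-x)$. The three add up to $4\beta^2s^2(\theta-\mathcal I)$.

Since $|\partial_gM|\le C(1+|g|)$, the centered conditional log-Laplace transform of the $i$th summand at small $\lambda$ is at most $C\lambda^2(1+\sum_{k\le N}g_{ki}^2)$. Dominated convergence thus justifies the second-order expansion in $\lambda$. The term in $\xi'$ contributes $2\lambda^2\beta^2s^2\theta m$ on the left, so
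$$m^{-1}\log\mathbb E[e^{-\lambda Y}\mid\mathcal F]\le-\lambda\Phi_*-2\lambda^2\beta^2s^2\mathcal I+o(\lambda^2)+O(\rho)+o_{\mathrm P}(1).$$
Choose $\lambda$ small and then $\rho\ll\lambda^2$. Markov's inequality gives $Y\ge m(\Phi_*+\lambda\beta^2s^2\mathcal I)$ w.h.p., which proves the gap. ∎

## Appendix C. Sub-Gaussian Sensing

### A. Universality of Constrained Minima

**Lemma 5.** Fix $k$. Let $R$ be a deterministic function, bounded below, on a nonempty deterministic set of $n\times k$ matrices $W=(w^1,\dots,w^k)$ with $\|W\|_{\mathrm F}\le C\sqrt n$. Then
$$\inf_W\Big\{\sum_j\|v+Aw^j\|^2+R(W)\Big\}$$
changes by $o_{\mathrm P}(n)$ when $A$ is replaced by a Gaussian matrix.

*Proof:* Round $W$ to a grid of mesh $\vartheta$, giving each grid point the infimum of $R$ over its cell. This changes the value by $O(\vartheta n)$ and leaves at most $e^{C_\vartheta n}$ points.

Let $S$ index the rows of $W$ with norm above $n^{1/10}$, so $|S|=O(n^{4/5})$. Group the grid points by $S$ and by these rows $W_S$. There are $e^{o(n)}$ groups. For one group, write $\mathcal E(W)$ for the objective and put
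$$\mathcal Z=-b^{-1}\log\sum_We^{-b\mathcal E(W)}.$$
This is within $C_\vartheta n/b$ of the minimum over the group. We show that $\mathcal Z$ concentrates exponentially and that $\mathbb E\mathcal Z$ is universal, uniformly over groups. Letting $n\to\infty$, then $b\to\infty$, then $\vartheta\to0$ proves the lemma.

*Concentration.* Let $\mathcal E_l=\sum_j(v_l+(Aw^j)_l)^2$ be the contribution of row $l$. Let $\langle\cdot\rangle$ be the Gibbs average, and $\langle\cdot\rangle_l$ the average without this row. Adding the row increases $\mathcal Z$ by an amount in $[0,\langle\mathcal E_l\rangle_l]$. By Jensen's inequality and sub-Gaussianity, this bound has a bounded exponential moment given the other rows. The martingale Bernstein inequality gives
$$\Pr(|\mathcal Z-\mathbb E\mathcal Z|>\varepsilon n)\le2e^{-c_\varepsilon n}.$$

*Columns outside $S$.* For $i\notin S$, the third derivative of $\mathcal Z$ in $A_{li}$ is at most $C_bn^{3/10}\langle1+\mathcal E_l^{3/2}\rangle$ in modulus. The weight $e^{-b\mathcal E_l}$ decreases in $\mathcal E_l$, so $\langle\mathcal E_l^{3/2}\rangle\le\langle\mathcal E_l^{3/2}\rangle_l$. The latter has bounded moments, also when $A_{li}$ is replaced by a value between $0$ and $A_{li}$. Replacing these entries one at a time by Gaussian entries therefore changes $\mathbb E\mathcal Z$ by $O(mn\cdot m^{-3/2}n^{3/10})=o(n)$.

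*Columns in $S$.* Now $\mathcal Z$ depends on $(v,A_S)$ only through $Y=v\mathbf 1^{\mathsf T}+A_SW_S$. Let $Y'$ be its Gaussian counterpart. Both have i.i.d. rows with the same covariance and bounded fourth moments, so $\mathbb E\|Y^{\mathsf T}Y-Y'^{\mathsf T}Y'\|=O(\sqrt m)$. Polar decomposition gives an orthogonal matrix $O$ with
$$\|OY-Y'\|_{\mathrm F}^2\le k\|Y^{\mathsf T}Y-Y'^{\mathsf T}Y'\|.$$
The remaining columns are Gaussian, hence invariant under $O$. So this replacement changes $\mathbb E\mathcal Z$ by $O(n^{3/4})$. ∎

### B. Transfer of Propositions 2 and 3

Proposition 3, the minimum value in Proposition 2, and part (a) are statements about constrained minima with $w=x-z$. They transfer by Lemma 5 with $k=1$. Part (b) transfers with $k=2$, by minimizing the sum of two copies of $\mathcal H$ over pairs at distance greater than $\varepsilon'\sqrt n$.

For (c), choose $C$ so that w.h.p. $\|p(z)\|\le C\sqrt n$ for all admissible pairs. For small $t>0$ and $\|p'\|\le C\sqrt n$, let
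$$\begin{aligned}\mathcal H_t&=m\alpha(\eta')+\|y-A(z+tp')\|^2+\sum_i\phi_{\eta'}(z_i)+t\|p'\|^2\\&=\mathcal H(\eta',z)+t\|p'-p(z)\|^2-t\|p(z)\|^2+O(t^2n).\end{aligned} \tag{19}$$
Write $o_t(1)$ for quantities that vanish when $n\to\infty$ and then $t\to0$.

Points with $\mathcal H_t\le m\Phi_*$ are $O(t)$-optimal. So for Gaussian sensing, (c) gives
$$\min\mathcal H_t=m\Phi_*-tn(\mathbb EP^2+o_t(1)).$$
The same holds under the extra constraint that the empirical law of $(x_i,p'_i,z_i)$ be within $\varepsilon'$ of the target law. Lemma 5, with $w=x-z-tp'$, transfers both values.

Let $\hat z$ minimize $\mathcal H$ over admissible pairs for the sub-Gaussian matrix. Inserting $(\hat z,p(\hat z))$ in (19) gives $\|p(\hat z)\|^2\le n(\mathbb EP^2+o_t(1))$.

Next let $(z,p')$ minimize the constrained problem. It is $O(t)$-optimal, so (b) gives $\|z-\hat z\|=o_t(1)\sqrt n$. The same bound therefore holds for $\|p(z)\|^2$. Since $\mathcal H\ge m\Phi_*-o_{\mathrm P}(n)$, (19) forces $\|p'-p(z)\|^2=o_t(1)n$.

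Hence the empirical law of $(x_i,p_i(\hat z),\hat z_i)$ converges to the target. Part (b) extends this to all $\varepsilon$-optimal pairs. ∎

## Appendix D. Proofs of Theorems 1 and 2

### A. Maximizers and Realizability

We have $\min L\le\|y\|^2\le Cm$. Choose $\mathcal O$ to contain the compact set of Lemma 3. Proposition 2, (11) and (12) give $\min L=m\Phi_*+o_{\mathrm P}(n)$.

If $L(\gamma)\le\min L+o_{\mathrm P}(n)$, then $(\eta(\gamma),\mu)$ is $o_{\mathrm P}(1)$-optimal by (11). Proposition 2 gives the law of $(x_i,p_i,\mu_i)$ and the closeness of posterior means. With Lemma 2 it gives $\eta_n\to\eta$. Comparing $\mathcal H(\eta(\gamma),\mu)/m\to\Phi_*$ with (7) gives $V_n\to V$.

Equation (11) also gives $\sum_i\Delta_{\eta(\gamma)}(\mu_i,\gamma_i)=o_{\mathrm P}(n)$. The function $\Delta$ is lower semicontinuous, coercive in $\gamma$, and zero only at $\gamma=\Gamma_\eta(z)$. Thus $\gamma_i-\Gamma_\eta(\mu_i)$ tends to zero in empirical distribution. This proves parts 1 and 2 of Theorem 1.

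For part 1 of Theorem 2, take $\mathcal O$ small and minimize $\mathcal L(\gamma,z)$ subject to $(\eta(\gamma),s(z))\in\mathcal O$. Let $z_\circ$ come from an $o_{\mathrm P}(1)$-optimal pair. By Proposition 2 and the first equation in (5), $\eta(\Gamma_\eta(z_\circ))\to\eta$. So $(\Gamma_\eta(z_\circ),z_\circ)$ is feasible, with value at most $m\Phi_*+o_{\mathrm P}(n)$ by (12).

By (11) and Proposition 2, the constrained minimizer has $(\eta(\gamma),s(z))\to(\eta,s)$, so it is a local minimizer of $\mathcal L$. Convexity in $z$ gives $z=\mu$, and continuity of $\mu$ in $\gamma$ makes $\gamma$ a local minimizer of $L$. It follows the root by the argument above.

For part 2 of Theorem 2, a sequence following the root would have $s(\mu)\to s$ and $\mathcal H(\eta,\mu)/m\to\Phi_*$. This contradicts Proposition 3. ∎

### B. Upper Bound on the Adaptive Response

Assume $\Lambda<1$. Let $\gamma$ be a global minimizer, and put $\mathsf G=A^{\mathsf T}QA$. For $w$ supported on $\{i:\gamma_i>0\}$, the value $f(y+t\xi)$ is at most the objective at $(\gamma+tw,\ y+t\xi)$, with equality at $t=0$. Comparing second-order terms gives
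$$\xi^{\mathsf T}J\xi\le(\xi-A(p\circ w))^{\mathsf T}Q(\xi-A(p\circ w))-\tfrac12w^{\mathsf T}(\mathsf G\circ\mathsf G)w. \tag{20}$$

Let $S=\{i:\varepsilon\le\gamma_i\le1/\varepsilon,\ |p_i|\ge\varepsilon\}$ and $\bar d_i=\eta(\gamma)/(1+\eta(\gamma)\gamma_i)$. For $w$ supported on $S$ with $\max_i|w_i|\le K$, and for small $t$,
$$\ell(\gamma+tw)+\ell(\gamma-tw)-2\ell(\gamma)\ge-t^2w^{\mathsf T}(\mathsf G\circ\mathsf G)w-Ct^4n,$$
$$D(\gamma+tw)+D(\gamma-tw)-2D(\gamma)\le-t^2\sum_i\bar d_i^2w_i^2.$$
The first holds because $\|Q^{1/2}A\operatorname{diag}(w)A^{\mathsf T}Q^{1/2}\|\le K/\varepsilon$. The second follows by using $\eta(\gamma)$ in all three minimizations. Apply Lemma 2 and let $t\to0$. Uniformly in such $w$,
$$w^{\mathsf T}(\mathsf G\circ\mathsf G)w\ge\sum_i\bar d_i^2w_i^2-o_{\mathrm P}(n). \tag{21}$$

For $\vartheta>0$ define
$$T=\operatorname{diag}\big(\gamma_i-2p_i^2\bar d_i^{-2}\mathbf 1_{i\in S}\big),\quad H=I+ATA^{\mathsf T},\quad R=H(H^2+\vartheta^2I)^{-1},\quad E=I-HR.$$
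Take $\xi\sim\mathcal N(0,I)$ independent of the data, and $w_i=-2p_i\bar d_i^{-2}a_i^{\mathsf T}R\xi$ for $i\in S$. These entries are Gaussian with bounded variances, and $\|\mathsf G\circ\mathsf G\|\le C$. Truncation therefore extends (21) to their expectation over $\xi$.

With these choices,
$$\xi-A(p\circ w)=(Q^{-1}R+E)\xi,\qquad\tfrac12\sum_i\bar d_i^2w_i^2=\xi^{\mathsf T}R(Q^{-1}-H)R\xi.$$
Averaging (20) over $\xi$ and using $Q\preceq I$ gives
$$h_n\le m^{-1}\operatorname{tr}(RHR+2RE+E^2)+o_{\mathrm P}(1). \tag{22}$$
The matrix in (22) is a bounded continuous function of $H$. As $\vartheta\to0$, that function tends to $1/\lambda$ uniformly away from $\lambda=0$.

As $n\to\infty$ and then $\varepsilon\to0$, the empirical law of $T$ tends to the law $\nu$ of $T_*=-\eta^{-1}(2+\eta\Gamma)\mathbf 1_{\Gamma>0}$. By Lemma 1, the spectral law of $H-I$ tends to $\mathrm{MP}(\nu)$.

We identify this law near $-1$ as in [22]. Since $h>\eta/2$, the right side $\zeta(g)$ of (10) is analytic near $g=h$. Since $hT_*/(1+hT_*)=\pi'(X+sG)$, (5) gives
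$$\zeta(h)=-1,\qquad\zeta'(h)=(1-\Lambda)/h^2>0.$$
The local inverse of $\zeta$ is real on the real axis and preserves the upper half-plane. By uniqueness in (10), it is the Stieltjes transform. So $\mathrm{MP}(\nu)$ has no mass near $-1$, and $\int(1+\lambda)^{-1}d\mathrm{MP}(\nu)=h$. Letting $\vartheta\to0$ in (22) yields $h_n\le h+o_{\mathrm P}(1)$.

### C. Lower Bound on the Adaptive Response

Since $f-\|y\|^2$ is concave, the distributional Hessian of $f$ is a measure whose singular part is negative semidefinite. Gaussian integration by parts, given $A$, therefore gives
$$\mathbb E[v^{\mathsf T}r]\le\sigma^2\,\mathbb E\operatorname{tr}J.$$
From $v=r+A(\mu-x)$ and (6),
$$m^{-1}v^{\mathsf T}r=V_n+m^{-1}\langle p,\mu-x\rangle\xrightarrow{\mathrm P}\sigma^2h.$$
The left side is bounded in $L^2$ because $\|r\|\le\|y\|$. Hence $\liminf\mathbb Eh_n\ge h$.

Since $h_n\le1$, the upper bound gives $\mathbb E(h_n-h)_+\to0$. Together these imply $\mathbb E|h_n-h|\to0$, and (4) follows from part 2 of Theorem 1. ∎

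## Appendix E. Proof of Theorem 3

In the first two subsections, $o(1)$ refers to $c_0\to0$ and is uniform over all $\sigma$ and $P_X$ satisfying (8). Let $\mathcal B=\{|X|>c_0^{1/4}\}$, so $\Pr(\mathcal B)\le\sqrt{c_0}$.

### A. Location of the Minimizers

Taking $z=X$ in $F$ gives $\Phi(1,\sigma)\le\sigma^2+\delta^{-1}\mathbb E\phi_1(X)$.

For a lower bound, fix $\epsilon\le1/4$ with $\mathbb E[G^2;G^2>1/\epsilon]\le\delta/4$. Put $\lambda=\epsilon\min\{\phi_\eta(s),s^2\}$, $h=\lambda/s^2$ and $z=X+su$. Then $hs^2-h^2s^2\ge3\lambda/4$, and the quadratic part of the inner problem is $\lambda(u^2-2Gu)$.

Off $\mathcal B$, subadditivity and concavity give
$$\phi_\eta(X+su)-\phi_\eta(X)\ge(\lambda/\epsilon)\min(1,|u|)-4\sqrt\eta\,c_0^{1/4}.$$
Also $\min_u\{u^2-2Gu+\min(1,|u|)/\epsilon\}\ge-G^2\mathbf 1_{G^2>1/\epsilon}$.

On $\mathcal B$, we have $\phi_\eta(X+su)-\phi_\eta(X)\ge-\phi_\eta(s)(1+|u|)$ and $\phi_\eta(s)^2/\lambda\le\lambda/\epsilon^2+4\eta/\epsilon$. The inner minimum there is thus at least $\phi_\eta(X)-C(\lambda G^2+\lambda+\eta)$.

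Finally, $|\mathbb E\phi_\eta(X)-\mathbb E\phi_1(X)|\le o(1)(1+\sqrt\eta+|\log\eta|)$. Combining these bounds,
$$\Phi(\eta,s)-\delta^{-1}\mathbb E\phi_1(X)\ge\alpha(\eta)+\lambda/2-o(1)(1+\lambda+\alpha(\eta)).$$
The choice $h=1/s$ shows that $\Phi\to\infty$ as $s\to0$. So $\Phi$ attains its minimum, and every minimizer has $\eta=1+o(1)$ and $s=o(1)$.

The inner minimizer $Z$ is almost surely unique, so $F$ is continuously differentiable. It is strictly concave in $h$, has slope $s^2+\sigma^2+\mathbb EX^2/\delta>0$ at $h=0+$, and tends to $-\infty$ as $h\to\infty$. By the envelope theorem, $\nabla F=0$ at a minimizer of $\Phi$ and the maximizing $h$. This gives the first and third equations of (5), with $Z$ for $\widehat X$, and
$$(1-h)s=\delta^{-1}\mathbb E[GZ]. \tag{23}$$

Since $Z$ is nondecreasing in $G$, we have $h\le1$. It follows that $Z=0$ whenever $|X+sG|\le\sqrt\eta$, so $\Pr(Z\ne0)=o(1)$. Off $\mathcal B$, $Z\ne0$ implies $s|G|\ge1/2$ and $|Z|\le2s|G|$. Hence
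$$\mathbb E[GZ]=\mathbb E[G(Z-X);\mathcal B]+\mathbb E[GZ;\mathcal B^c]\le s\sqrt{\delta\Pr(\mathcal B)}+2s\,\mathbb E[G^2;s|G|\ge\tfrac12]=o(1)s.$$
Thus $h=1-o(1)>\eta/2$, and we have a root. Since $\pi'\le2h/(2h-\eta)$, it has $\Lambda=o(1)$.

### B. Uniqueness of the Minimizer

Consider two such roots, with variables $(Z,P)$ and $(Z',P')$ built from the same $(X,G)$. Let $e=\|Z-Z'\|_{L^2}$. Both $Z$ and $Z'$ vanish outside an event of probability $o(1)$. Equations (5) and (23) then give
$$|s-s'|\le e/\sqrt\delta,\quad|\eta-\eta'|=o(1)e,\quad|h-h'|s=o(1)e,\quad|hs-h's'|\le Ce.$$
Since
$$P-P'=-h'(Z-Z')+(h-h')(X-Z)+(hs-h's')G,$$
we obtain $\mathbb E(P-P')(Z-Z')\le-(1-o(1))e^2$.

On the other hand, $2P\in\partial\phi_\eta(Z)$, and $\phi_\eta(z)+\eta z^2/2$ is convex. The subgradients are Lipschitz in $\eta$, so the same expectation is at least $-\eta e^2/2-C|\eta-\eta'|e$. Hence $e=0$, and the roots coincide.

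### C. Uniqueness of Sparse KKT Points

**Lemma 6.** Under (9), there is at most one KKT point with at most $\kappa_0m/2$ nonzero coordinates.

*Proof:* Restrict two such points $\gamma,\gamma'$ to the union $S$ of their supports. Write $\Delta$ for differences between them. Put $w_i=\sqrt{d_i}$, $\bar w=(w+w')/2$, and
$$\mathsf G=A_S^{\mathsf T}QA_S=\big(\operatorname{diag}(\gamma)+(A_S^{\mathsf T}A_S)^{-1}\big)^{-1}.$$
By (9), $d_i\le\frac{21}{20}(1-\gamma_id_i)$, and the correlation matrix of $\mathsf G$ has spectrum in $[19/21,21/19]$. The Hadamard product $K$ of the correlation matrices of $\mathsf G$ and $\mathsf G'$ has spectrum in the same interval.

By (3), $|\mu_i|=\gamma_iw_i$ and $\Delta p_i\,\Delta\mu_i\ge\Delta w_i\,\Delta|\mu_i|$. Since $\Delta p=-A_S^{\mathsf T}A_S\Delta\mu$,
$$\tfrac{19}{20}\|\Delta\mu\|^2\le-\langle\Delta w,\Delta|\mu|\rangle. \tag{24}$$

Put
$$\xi_i=\frac{\bar w_i\Delta w_i}{w_iw_i'},\qquad b_i=\bar w_i\,\Delta|\mu_i|,\qquad\Theta=\operatorname{diag}\Big(\frac{w_i'\gamma_id_i+w_i\gamma_i'd_i'}{w_i+w_i'}\Big).$$
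Then $0\le\Theta_{ii}\le1$ and $w_iw_i'\le\frac{21}{20}(1-\Theta_{ii})$. The diagonal of $\Delta\mathsf G=-\mathsf G\operatorname{diag}(\Delta\gamma)\mathsf G'$ reads
$$2\xi=-K(b-\Theta\xi).$$
Hence $\|\xi\|\le\frac{21}{17}\|b\|$ and $\|b-\Theta\xi\|\le\frac{38}{17}\|b\|$. Using $\|K-I\|\le2/19$,
$$\xi=-(2I-\Theta)^{-1}b+\epsilon,\qquad\|\epsilon\|\le\tfrac4{17}\|b\|.$$
Since $w_iw_i'\le\bar w_i^2\le21/20$,
$$-\langle\Delta w,\Delta|\mu|\rangle\le\sum_i\frac{w_iw_i'(\Delta|\mu_i|)^2}{2-\Theta_{ii}}+\tfrac4{17}\|b\|^2\le\tfrac{21}{20}\big(\tfrac12+\tfrac4{17}\big)\|\Delta\mu\|^2.$$
The last constant is below $19/20$, so (24) gives $\Delta\mu=0$. Then $b=\xi=0$, so $w=w'$ and $\gamma=\gamma'$. ∎

It remains to bound supports. We have
$$\sum_i(\|a_i\|^2-d_i)\le\|A\|^2m(1-\eta_n),\qquad\sum_ip_i^2\le\|A\|^2mV_n.$$
At a KKT point, each index with $\gamma_i>0$ has either $d_i<1/2$ or $p_i^2\ge1/2$. The support therefore has size at most $Cm(1-\eta_n+V_n)$.

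For global minimizers, $1-\eta_n+V_n\to1-\eta+V$ by Theorem 1, and this limit is small when $c_0$ is small. Lemma 6 then applies with $\kappa=\kappa_0/2$.

For an arbitrary KKT point, (3) gives
$$m(1-\eta_n+V_n)=\sum_i\gamma_ip_i^2+\|r\|^2=y^{\mathsf T}Qy\le\|y\|^2.$$
Since $\|y\|^2/m\to\sigma^2+\mathbb EX^2/\delta$, every KKT point is sparse under the stronger condition of the theorem. ∎
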